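\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}

\title{SHARP THRESHOLDS FOR THE PRESERVATION OF FUNNEL AND TUNNEL PATTERNS BY NEURAL FIELDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model of visual illusions should identify the stimuli that are perceived without additional contours. For an Amari-type neural field with an odd response function, Tamekue, Prandi and Chitour (ICIP, 2022) proved that funnel and tunnel inputs have the same zeroes as their stationary outputs when the coupling is below half of the contraction threshold $\mu_0$. They conjectured that this persists up to $\mu_0$. We prove the conjecture for all even integrable kernels and all odd non-decreasing responses of slope at most one. No larger multiple of $\mu_0$ works for all parameters, even with radial kernels and the response $\tanh$. If the slope may descend to $-\beta$, where $0<\beta\le1$, the exact threshold in the class of even kernels is $\mu_0/(1+\beta)$.
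\end{abstract}

\section{Introduction}

Geometric illusions give indirect access to the circuitry of the primary visual cortex (V1), since the contours that an observer adds to an image are produced by the visual system itself.

Ermentrout and Cowan \cite{EC}, and later Bressloff et al.\ \cite{BCGTW}, explained spontaneous geometric hallucinations as patterns bifurcating from the rest state of a neural field. In the experiments of MacKay \cite{MK} the percept is instead caused by a stimulus: a fan of rays evokes illusory rings, and rings evoke illusory rays. Nicks et al.\ \cite{N} studied such orthogonal responses near the bifurcation, in a model where the stimulus multiplies the activity. Tamekue, Prandi and Chitour \cite{TPC} proposed to work below the bifurcation, with an additive input $I$ in the Amari equation \cite{A}
\begin{equation}\label{eq:nf}
\partial_t a=-\alpha a+\mu\,\omega*f(a)+I \qquad\text{on }\R^2 .
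\end{equation}
The constants $\alpha,\mu>0$ are the decay rate and the coupling, $\omega$ is the connectivity kernel, and $f$ is a $1$-Lipschitz response function. For $\mu<\mu_0:=\alpha/\|\omega\|_1$, each bounded input has a unique bounded stationary output $\Psi(I)$.

The main theorem of \cite{TPC} states that, for odd $f$, radial $\omega$ and $\mu<\mu_0/2$, a pure funnel or tunnel pattern $P$ has the same zeroes as $\Psi(P)$. In that range the stimulus must therefore be perturbed before an illusory contour can appear. Conjecture~1 of the same paper asserts the equality of the zero sets for symmetric kernels and all $\mu<\mu_0$. For linear $f$ the output is a multiple of $P$ \cite[Proposition~1]{TPC2}. The subsequent works \cite{TPC2,TPC3,TPC4} concentrate on perturbed and localised stimuli, and to our knowledge the bound $\mu_0/2$ has not been improved for general odd sigmoids.

We first prove the conjecture for non-decreasing $f$. This is the usual meaning of the word ``sigmoid'' used in \cite{TPC}, and it is an explicit hypothesis in \cite{TPC2,TPC3,TPC4}. More generally, if $\omega$ is even and $f$ is odd with slopes in $[-\beta,1]$, $0\le\beta\le1$, the zeroes are preserved for $\mu<\mu_0/(1+\beta)$, and also at the endpoint when $\beta>0$ (Theorem~\ref{thm:main}). The case $\beta=1$ contains the theorem of \cite{TPC}. The result comes with two-sided bounds on $\Psi(P)/P$, and the zeroes are preserved along the whole trajectory issued from rest. For a given Mexican hat kernel and monotone $f$, it reaches strictly beyond $\mu_0$.

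We then show that these thresholds are optimal. Additional zeroes can occur below the bifurcation with $\mu/\mu_0$ arbitrarily close to $1$, both for $f=\tanh$ with suitable radial kernels and for another explicit sigmoid with suitable differences of Gaussians (Theorem~\ref{thm:sigmoid}). For $\beta>0$, the constant $1/(1+\beta)$ cannot be increased in the class of even kernels, and additional zeroes can occur below $\mu_0$ even with a radial kernel (Theorem~\ref{thm:nonmono}). Thus monotonicity cannot be omitted from the conjecture.

\section{Retino-cortical map and stripe patterns}

Away from the fovea, the point of the visual field with polar coordinates $(r,\vartheta)$ is represented in V1 at $(x_1,x_2)=(\log r,\vartheta)$, up to scale \cite{S}. Concentric rings (a tunnel) and a fan of rays (a funnel) are accordingly modelled by $P_T(x)=\cos(\lambda x_1)$ and $P_F(x)=\cos(\lambda x_2)$, with $\lambda>0$. We treat both, together with logarithmic spirals, by taking as input
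\[
P(x)=\cos\langle\xi,x\rangle,\qquad \xi\in\R^2\setminus\{0\}.
\]
As in \cite{EC,TPC}, a cortical state is read as a black and white image according to its sign, so the perceived contours lie in its zero set.

\section{Neural fields with a stripe input}\label{sec:model}

Throughout, $\omega\in L^1(\R^2)$ is real, non-zero and even, and $\hat\omega(\xi)=\int\omega(x)e^{-i\langle\xi,x\rangle}dx$. For $0\le\beta\le1$, let $\F_\beta$ be the class of odd functions $f:\R\to\R$ such that
\[
-\beta\le\frac{f(\tau)-f(\tau')}{\tau-\tau'}\le1\qquad(\tau\ne\tau').
\]
So $\F_1$ consists of all odd $1$-Lipschitz functions, which is the property of $f$ used in the proofs of \cite{TPC}, and $\F_0$ consists of the non-decreasing ones.

We call $\omega$ a \emph{Turing kernel} if $\hat\omega$ has a positive maximum which is not attained at the origin. If $f'(0)=1$, the rest state then loses stability at $\mu_c:=\alpha/\max\hat\omega\ge\mu_0$. Our positive results do not need this assumption of \cite{TPC}, but all our counterexamples satisfy it.

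Let $a$ be the solution of \eqref{eq:nf} with $I=P$ and $a(0,\cdot)=0$. Let $w\in L^1(\R)$ be the density of the image of the signed measure $(\mu/\alpha)\omega(x)dx$ under $x\mapsto\langle\xi,x\rangle$. It is even. Put $Kg=w*g$ and $A=1/\alpha$. Then $a(t,x)=u(\alpha t,\langle\xi,x\rangle+\pi/2)$, where $u=u(t,s)$ solves
\begin{equation}\label{eq:red}
\partial_tu=-u+A\sin s+Kf(u),\qquad u(0,\cdot)=0.
\end{equation}
The corresponding stationary equation is
\begin{equation}\label{eq:stat}
U=A\sin s+Kf(U).
\end{equation}
The operator $K$ multiplies $\sin ks$ and $\cos ks$ by $\theta_k:=(\mu/\alpha)\hat\omega(k\xi)$.

Let $X$ be the space of continuous functions which are antiperiodic, $g(s+\pi)=-g(s)$, with the supremum norm. For $g\in X$,
\begin{equation}\label{eq:W}
Kg(s)=\int_0^\pi W(\tau)g(s-\tau)\,d\tau,\qquad W(\tau):=\sum_{j\in\Z}(-1)^jw(\tau+j\pi).
\end{equation}
Hence the norm of $K$ on $X$, and in particular $|\theta_1|$, is at most
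\begin{equation}\label{eq:kappa}
\kappa:=\int_0^\pi|W|\le\|w\|_1\le\mu/\mu_0 .
\end{equation}
For $f\in\F_1$, equation \eqref{eq:red} is a globally Lipschitz differential equation in $X$. By uniqueness, $u(t,\cdot)$ is odd.

\section{Theoretical results}

We begin by defining the output in a range larger than $\mu<\mu_0$. The contraction arguments are those of \cite[Proposition~1]{TPC} and \cite[Theorem~3.3]{TPC3}, applied to antiperiodic functions.

\begin{prop}\label{prop:exist}
Let $f\in\F_1$. Assume either that $\kappa<1$, or that $\omega$ is a Schwartz function and $\sup_{k\text{ odd}}|\theta_k|<1$. Then \eqref{eq:stat} has a unique solution $U\in X$. It is odd, and $u(t,\cdot)\to U$ uniformly as $t\to\infty$.
\end{prop}

\begin{proof}
In the first case $g\mapsto A\sin s+Kf(g)$ is a contraction of $X$. In the second case it is, by Parseval's identity, a contraction of the space of antiperiodic functions in $L^2(\R/2\pi\Z)$. If $U$ is the fixed point, then
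\[
u(t)-U=-e^{-t}U+\int_0^te^{-(t-\tau)}K\bigl(f(u(\tau))-f(U)\bigr)\,d\tau,
\]
and Gronwall's lemma gives exponential convergence in the respective norm. In the second case $W$ is bounded, so $K$ maps the $L^2$ space continuously into $X$. Thus $U\in X$, and the same formula gives uniform convergence. Oddness passes to the limit.
\end{proof}

Under these assumptions we write $\Psi(P)(x)=U(\langle\xi,x\rangle+\pi/2)$. For $\mu<\mu_0$ this is the output defined in \cite{TPC}.

\begin{theorem}\label{thm:main}
Let $\omega\in L^1(\R^2)$ be even, $0\le\beta\le1$ and $f\in\F_\beta$. Assume that
\[
\kappa<1\qquad\text{and}\qquad\rho:=(1+\beta)\kappa\le1 .
\]
This holds for every $\xi\neq0$ if $\beta=0$ and $\mu<\mu_0$, or if $\beta>0$ and $\mu\le\mu_0/(1+\beta)$. Then $\Psi(P)$, and $a(t,\cdot)$ for every $t>0$, have the same zeroes and the same sign as $P$. Moreover, with $p=\frac12\bigl(\rho+(1-\beta)\theta_1\bigr)$,
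\begin{equation}\label{eq:harnack}
\frac{1-\rho}{\alpha(1-p)}\le\frac{\Psi(P)(x)}{P(x)}\le\frac1{\alpha(1-p)}\qquad\text{whenever }P(x)\ne0 .
\end{equation}
\end{theorem}

The proof compares a finite difference of $u$ with a multiple of the cosine, chosen so that the possible values of the nonlinear term are centred. Centring a sector of slopes is the idea behind the loop transformation of feedback theory \cite{Z}.

\begin{proof}
We use only that $w\in L^1(\R)$ is even and $A\ne0$, besides the assumptions on $f$ and $\kappa$. Odd elements of $X$ vanish on $\pi\Z$ and are determined by their values on $(0,\pi)$. We therefore fix $h\in(0,\pi)$ and estimate $u(t,h)/(A\sin h)$.

\emph{Step 1: finite differences.} Define the $X$-valued functions
\[
v(t,s)=\frac{u(t,s+h)-u(t,s-h)}{2A\sin h},\qquad
z(t,s)=\frac{f(u(t,s+h))-f(u(t,s-h))}{2A\sin h}.
\]
Since $\sin(s+h)-\sin(s-h)=2\sin h\cos s$ and $u(t,\cdot)$ is odd,
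\begin{equation}\label{eq:v}
\partial_tv=-v+\cos s+Kz,\qquad v(t,0)=\frac{u(t,h)}{A\sin h}.
\end{equation}
At each point $(t,s)$ we have $z=mv$ for some $m=m(t,s)\in[-\beta,1]$.

\emph{Step 2: comparison functions.} Let $n=\rho-p$. From $|\theta_1|\le\kappa$ we get $p,n\in[0,\kappa]$. Define $S(t)$ and $D(t)$ by
\[
\dot S=1-S+pS,\qquad \dot D=1-D-nS,\qquad S(0)=D(0)=0 .
\]
Then $0\le S<1/(1-p)$. Since $n\le1-p$, we have $nS<1$, and so $D(t)>0$ for $t>0$. As $t\to\infty$,
\begin{equation}\label{eq:lim}
S\to\frac1{1-p},\qquad D\to\frac{1-\rho}{1-p}.
\end{equation}
Set
\[
\ell=\frac{S+D}2,\qquad r=\frac{S-D}2,\qquad c=\frac{(1-\beta)S}2,\qquad R=\frac{(1+\beta)S}2 .
\]
The relations $p-n=(1-\beta)\theta_1$ and $p+n=(1+\beta)\kappa$ give
\begin{equation}\label{eq:lr}
\dot\ell=1-\ell+\theta_1c,\qquad \dot r=-r+\kappa R .
\end{equation}
In particular $r\ge0$, so $0\le D\le S$. For $m\in[-\beta,1]$, both $mS$ and $mD$ therefore lie in $[-\beta S,S]=[c-R,c+R]$. Hence
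\begin{equation}\label{eq:key}
|m\ell-c|+|m|r=\max\{|mS-c|,\,|mD-c|\}\le R .
\end{equation}

\emph{Step 3: the error.} Let $b=v-\ell\cos s$. By \eqref{eq:v}, \eqref{eq:lr} and $K\cos=\theta_1\cos$,
\[
\partial_tb=-b+K(z-c\cos s),\qquad z-c\cos s=(m\ell-c)\cos s+mb .
\]
By \eqref{eq:key}, $\|z-c\cos s\|_\infty\le R+(\|b\|_\infty-r)_+$. We integrate the equations for $b$ and $r$, both of which start from $0$, and obtain
\[
\|b(t)\|_\infty-r(t)\le\kappa\int_0^te^{-(t-\tau)}\bigl(\|b(\tau)\|_\infty-r(\tau)\bigr)_+\,d\tau .
\]
Gronwall's lemma yields $\|b(t)\|_\infty\le r(t)$. At $s=0$ this reads
\[
D(t)\le\frac{u(t,h)}{A\sin h}\le S(t).
\]
This proves the assertion about $a(t,\cdot)$. Together with \eqref{eq:lim} it proves \eqref{eq:harnack}, and hence the theorem when $\rho<1$.

\emph{Step 4: the endpoint.} Let $\rho=1$. Then $\kappa>0$, and $\beta>0$ because $\kappa<1$. We now use the same letters for the limits as $t\to\infty$, and choose $m$ again so that $z=mv$. We have
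\[
\ell=r>0,\qquad R=(1+\beta)r>r,\qquad b=K(z-c\cos s),\qquad\|b\|_\infty\le r .
\]
For $s\notin\pi\Z$, inequality \eqref{eq:key} gives
\[
|z(s)-c\cos s|\le|m\ell-c|\,|\cos s|+|m|r\le R|\cos s|+r(1-|\cos s|)<R .
\]
By \eqref{eq:W}, $|b(0)|<\kappa R=\ell$. Thus $U(h)/(A\sin h)=\ell+b(0)>0$.
\end{proof}

\begin{remark}
Suppose that $\omega$ is radial, continuous and takes both signs, as a Mexican hat does. Let $\omega_1(x_1)=\int\omega(x_1,x_2)dx_2$ and $\mu_1=\alpha/\|\omega_1\|_1$. For small $|x_1|$ the function $\omega(x_1,\cdot)$ takes both signs, so $\mu_1>\mu_0$. Also $\|w\|_1=\mu/\mu_1$ for every $\xi$. For $f\in\F_0$, Theorem~\ref{thm:main} therefore applies to all frequencies in the strictly larger range $\mu<\mu_1$.
\end{remark}

For stationary states, no restriction on the first harmonic $\theta_1$ is needed.

\begin{cor}\label{cor}
Let $f\in\F_\beta$ and $\kappa'=\bigl(2\sum_{k\ge3,\ k\text{ odd}}\theta_k^2\bigr)^{1/2}$. If $(1+\beta)\kappa'<1$, then every odd solution $U\in X$ of \eqref{eq:stat} vanishes exactly on $\pi\Z$.
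\end{cor}

\begin{proof}
Let $\tilde w=w-\pi^{-1}\theta_1\mathbf 1_{[-\pi,\pi]}\cos$. The function $\tilde W$ associated with it by \eqref{eq:W} has Fourier series $\frac2\pi\sum_{k\ge3,\ k\text{ odd}}\theta_k\cos k\tau$. So $\int_0^\pi|\tilde W|\le\kappa'$ by the Cauchy--Schwarz inequality. Since $f(U)$ is odd and $2\pi$-periodic, $(w-\tilde w)*f(U)$ is a multiple of $\sin s$. Hence $U=\tilde A\sin s+\tilde w*f(U)$ for some $\tilde A\in\R$. If $\tilde A=0$, then $\|U\|_\infty\le\kappa'\|U\|_\infty$ and $U=0$, which contradicts \eqref{eq:stat}. So the proof of Theorem~\ref{thm:main} applies to $\tilde w$ and $\tilde A$.
\end{proof}

\begin{remark}
Consider the balanced difference of Gaussians with variance ratio $2$, used in \cite{TPC2}. If $q_c$ is its critical wavenumber, then
\[
\hat\omega(\xi)=2^{-|\xi|^2/q_c^2}-4^{-|\xi|^2/q_c^2},\qquad\mu_0=2\alpha,\qquad\mu_c=4\alpha .
\]
For $|\xi|\ge q_c/2$ we have $0\le\hat\omega(3\xi)\le2^{-9/4}-2^{-9/2}<0.17$ and $\sum_{k\ge5}\hat\omega(k\xi)^2\le\sum_{k\ge5}2^{-k^2/2}<10^{-3}$. If $\mu<\mu_c$, then Proposition~\ref{prop:exist} applies and $\kappa'^2\le32(0.17^2+10^{-3})<1$. For these frequencies and every $f\in\F_0$, the functions $P$ and $\Psi(P)$ thus have the same zeroes in the whole range $\mu<\mu_c$.
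\end{remark}

\section{Optimality results}

In this section $\xi=(1,0)$, so $P=\cos x_1$. Other wavevectors are reached by rotating and dilating the kernel. We say that \emph{the stripes split} if $\Psi(P)$ is defined by Proposition~\ref{prop:exist} and $U$ takes both signs on $(0,\pi)$. In that case $\Psi(P)$ has zeroes in the strip $|x_1|<\pi/2$, where $P>0$. All the constructions have $\mu=\alpha=1/A$, so that
\[
w(s)=\int\omega(s,x_2)\,dx_2,\qquad\theta_k=\hat\omega(k,0),\qquad\mu/\mu_0=\|\omega\|_1 .
\]

\subsection{Sigmoid responses}

For odd antiperiodic functions we write $\langle g,y\rangle=\frac1\pi\int_0^{2\pi}gy$, $\|g\|^2=\langle g,g\rangle$ and $g_k=\langle g,\sin ks\rangle$. Then $\langle g,y\rangle=\sum g_ky_k$, the sum being over odd $k\ge1$. Odd roots are taken to be real. We first construct two sign-changing profiles, which will be the limits of the rescaled firing rates.

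\begin{lemma}\label{lem:profile}
For $j=3$ and $j=5$ there is an odd antiperiodic trigonometric polynomial $g$ such that, with $y=g^{1/j}$, we have $g'(0)<0$, $g_1>0$, $y_1>0$, and the following.
\begin{enumerate}
\item[(i)] If $j=3$, then $\deg g\le49$, $g_ky_k<0$ for $k\in\{3,9,17\}$, and $y_k=0$ for $k\in T:=\{3,5,\dots,49\}\setminus\{3,9,17\}$.
\item[(ii)] If $j=5$, then $\deg g\le3$ and $y_k=0$ for $k\in T:=\{3\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Y=\sin s+b\sin3s+c\sin9s$. At $b=c=0$ we have $(Y^3)_1=3/4$ and $(Y^3)_3=-1/4$. At $c=0$ we have $(Y^3)_9=-b^3/4$. The only term of $Y^3$ containing the frequency $17$ is $3c^2\sin s\sin^29s$, so $(Y^3)_{17}=3c^2/4$. We fix a small $b>0$ and then a small $c>0$ such that
\begin{equation}\label{eq:signs}
(Y^3)_1>0,\qquad(Y^3)_3<0,\qquad(Y^3)_9<0,\qquad(Y^3)_{17}>0 .
\end{equation}
For $\eta\ge0$ put $Y_\eta=Y-\eta\sin17s$. Let $V$ be the span of $\sin s,\sin3s,\dots,\sin49s$. Let $g$ minimise over $V$ the strictly convex coercive functional
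\[
\frac3{4\pi}\int_0^{2\pi}|g|^{4/3}-\langle Y_\eta,g\rangle .
\]
The minimiser is characterised by the condition $y-Y_\eta\perp V$, where $y=g^{1/3}$. Thus $(y_1,y_3,y_9,y_{17})=(1,b,c,-\eta)$, and $y_k=0$ for $k\in T$. For $\eta=0$ the minimiser is $Y^3\in V$. As $\eta\to0$ the minimisers stay bounded and the orthogonality condition passes to the limit, so $g\to Y^3$. We fix $\eta>0$ so small that the coefficients of $g$ have the signs in \eqref{eq:signs}.

It remains to prove that $g'(0)<0$. We use the classical argument which locates the zeroes of orthogonal polynomials \cite[Section~3.3]{Sz}. Recall that $\sin(2m+1)s$ is an odd polynomial in $\sin s$ with leading term $(-4)^m\sin^{2m+1}s$. Hence $V=\{\sin s\,Q_0(\sin^2s):\deg Q_0\le24\}$, and
\[
g-Y_\eta^3=\sin s\;Q(\sin^2s),
\]
where $Q$ has degree $25$ and leading coefficient $4^{24}\eta^3>0$. Suppose that $Q$ has at most $24$ sign changes in $(0,1)$. Then there is a non-zero $Q_0$ of degree at most $24$ with $QQ_0\ge0$ on $(0,1)$. Since $y-Y_\eta$ has the same sign as $g-Y_\eta^3$, we get $\langle y-Y_\eta,\sin s\,Q_0(\sin^2s)\rangle>0$, contrary to orthogonality. So all $25$ roots of $Q$ lie in $(0,1)$, and $Q(0)<0$. Finally $(Y_\eta^3)'(0)=0$, so $g'(0)=Q(0)<0$.

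(ii) Let $g=\sin s+b\sin3s$, where $b$ minimises the convex coercive function $b\mapsto\int_0^\pi|\sin s+b\sin3s|^{6/5}ds$. Then $y_3=0$ and $y_1=\langle g,y\rangle>0$. Since $\sin s-\frac13\sin3s=\frac43\sin^3s$, the derivative of this function at $-1/3$ is a positive multiple of
\[
\int_0^\pi\sin^{3/5}s\,\sin3s\,ds=\int_0^\pi\bigl(3\sin^{8/5}s-4\sin^{18/5}s\bigr)ds=\Bigl(3-4\cdot\frac{13}{18}\Bigr)\int_0^\pi\sin^{8/5}s\,ds>0 .
\]
Here we used Wallis' recursion. Thus $b<-1/3$ and $g'(0)=1+3b<0$.
\end{proof}

\begin{theorem}\label{thm:sigmoid}
Consider either of the following settings:
\begin{enumerate}
\item[(i)] $f(\tau)=\tanh\tau$, with radial Schwartz kernels;
\item[(ii)] $f(\tau)=\tau(1+\tau^4)^{-1/4}$, with kernels that are differences of two radial Gaussians.
\end{enumerate}
For every $\varepsilon>0$ there are a Turing kernel of the stated type and $\alpha,\mu>0$ such that $\mu<\mu_c<(1+\varepsilon)\mu_0$ and the stripes split.
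\end{theorem}

\begin{proof}
Let $(j,c_0)=(3,1/3)$ in case (i) and $(j,c_0)=(5,1/4)$ in case (ii). Take $g$, $y$ and $T$ from Lemma~\ref{lem:profile}. On $(-1,1)$, the function $f^{-1}(\tau)-\tau$ is an odd power series with non-negative coefficients and first term $c_0\tau^j$. For small $\delta>0$ set
\[
\phi_\delta(\tau)=\frac{f^{-1}(\delta\tau)-\delta\tau}{c_0\delta^j},\qquad|\tau|<1/\delta .
\]
Then $\phi_\delta(\tau)-\tau^j$ is non-decreasing, and it tends to $0$ locally uniformly as $\delta\to0$.

\emph{Step 1: the kernel.} In case (i), fix a smooth $\chi:\R\to[0,1]$ supported in $(-1/2,1/2)$ and equal to $1$ near $0$, and let
\[
\gamma(q)=\chi(q)+\sum_{k\in\{3,9,17\}}\Bigl(-\frac{g_k}{y_k}\Bigr)\chi(q-k)+\frac1\delta\sum_{k\in T}\chi(q-k).
\]
In case (ii), let $\gamma(q)=\delta^{\,q^2/10-1}$, which is a Gaussian in $q$. In both cases $\gamma\ge0$, $\gamma(0)>\gamma(1)$, and $\gamma(k)\to\infty$ as $\delta\to0$ for $k\in T$. Moreover, $\gamma(|\cdot|)$ is the Fourier transform of a radial Schwartz function on $\R^2$ with $L^1$ norm $O(1/\delta)$. Define
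\[
\hat\omega(\zeta)=(1-\delta^j)e^{-\sigma^2|\zeta|^2}-c_0\delta^{j-1}\gamma(|\zeta|),\qquad\zeta\in\R^2 .
\]
Then $(1-K)/(c_0\delta^{j-1})=\Gamma+\Lambda$, where $\Gamma$ and $\Lambda$ multiply $\sin ks$ by
\[
\gamma(k)\ge0\qquad\text{and}\qquad\frac{1-(1-\delta^j)e^{-\sigma^2k^2}}{c_0\delta^{j-1}}\ge0,
\]
respectively. For fixed $\delta$, dominated convergence gives $\Lambda y\to\delta y/c_0$ in $L^2$ as $\sigma\to0$. We choose $\sigma=\sigma(\delta)\in(0,\delta)$ so small that $\|\Lambda y\|\le5\delta\|y\|$ and $\hat\omega(1,0)>\hat\omega(0)$.

For small $\delta$ we have $\|\omega\|_1\le1+O(\delta)$, $\hat\omega(0)\ge1-O(\delta)$ and $|\hat\omega|\le1-\delta^j$. Thus $\omega$ is a Turing kernel, and $\mu_c/\mu_0\to1$ as $\delta\to0$. Set
\[
B=g_1+\gamma(1)y_1>0,\qquad A=c_0\delta^jB,\qquad\mu=\alpha=1/A .
\]
Then $\mu<\mu_c$, and Proposition~\ref{prop:exist} provides the profile $U$.

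\emph{Step 2: the firing rate.} Let $z=f(U)/\delta$. Equation \eqref{eq:stat} becomes
\begin{equation}\label{eq:z}
\phi_\delta(z)+(\Gamma+\Lambda)z=B\sin s .
\end{equation}
Consider the $k$-th coefficient of $g+\Gamma y-B\sin s$. It vanishes for $k=1$, and also for $k=3,9,17$ in case (i). It equals $g_k$ for $k\in T$. For all other $k$ it equals $\gamma(k)y_k$, with $0\le\gamma(k)\le\delta^{3/2}$. Since $\phi_\delta(y)\to g$ uniformly and $\|\Lambda y\|\to0$, it follows that
\begin{equation}\label{eq:y}
\phi_\delta(y)+(\Gamma+\Lambda)y=B\sin s+\sum_{k\in T}g_k\sin ks+\mathcal R_\delta,\qquad\|\mathcal R_\delta\|\to0 .
\end{equation}
Let $d=z-y$. Pointwise, $(\phi_\delta(z)-\phi_\delta(y))d\ge(z^j-y^j)d\ge2^{1-j}d^{j+1}$. Subtracting \eqref{eq:y} from \eqref{eq:z} and pairing with $d$, we obtain
\[
2^{1-j}\langle d^j,d\rangle\le\sum_{k\in T}\bigl(-g_kd_k-\gamma(k)d_k^2\bigr)+\|\mathcal R_\delta\|\,\|d\|
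\le\sum_{k\in T}\frac{g_k^2}{4\gamma(k)}+\|\mathcal R_\delta\|\,\|d\| .
\]
By H\"older's inequality, the left side is at least a fixed positive multiple of $\|d\|^{j+1}$. Hence $z\to y$ in $L^2$ as $\delta\to0$.

The continuous function $y$ takes both signs on $(0,\pi)$, because $g'(0)<0<y_1$. So does $z$ for small $\delta$, and $U$ has the same sign as $z$.
\end{proof}

Both responses in Theorem~\ref{thm:sigmoid} are analytic, increasing and concave on $(0,\infty)$, with $f'(0)=\|f\|_\infty=1$. These additional properties therefore do not improve the constant in Theorem~\ref{thm:main}.

\subsection{Non-monotone responses}

Here we prescribe the derivative of the firing rate and recover $f$ from it. We call $f$ \emph{normalised} if it is smooth and $f'(0)=\|f\|_\infty=1$.

\begin{lemma}\label{lem:real}
Let $0<\beta\le1$ and $A>0$. Let $\omega\ge0$ be even with $0<\|\omega\|_1<1$, and let $w=\int\omega(\cdot,x_2)dx_2$. Let $z$ be bounded, measurable, even and antiperiodic, and set $v=A\cos s+w*z$ and $U(s)=\int_0^sv$. Assume that, for some $s_0\in(0,\pi/2)$,
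\begin{enumerate}
\item[(a)] $z=0$ on $[0,s_0)$, and $-\beta v\le z\le v$ on $[s_0,\pi/2]$;
\item[(b)] $v(0)<0$, and $|U|\le U(s_0)$ on $[0,s_0]$.
\end{enumerate}
Then the stripes split for some normalised $f\in\F_\beta$, some even Turing kernel, and some $\alpha,\mu>0$ with $\mu/\mu_0=\|\omega\|_1$. This kernel can be taken radial if $\omega$ is radial.
\end{lemma}

\begin{proof}
Let $y(s)=\int_0^sz$. The functions $y$ and $U$ are odd and symmetric about $\pi/2$, so they belong to $X$. We have $U=A\sin s+w*y$, since both sides are odd and have the same derivative. As $v$ is continuous, (b) shows that $U<0$ just to the right of $0$ and that $U(s_0)>0$.

By (a), $v\ge0$ on $[s_0,\pi/2]$, and for $s_0\le s\le s'\le\pi/2$,
\[
-\beta\bigl(U(s')-U(s)\bigr)\le y(s')-y(s)\le U(s')-U(s).
\]
So $f(U(s))=y(s)$ defines a function on $[U(s_0),U(\pi/2)]$. Extend it by $0$ on $[0,U(s_0)]$, by a constant beyond $U(\pi/2)$, and by oddness. Then $f\in\F_\beta$ is bounded, and $f(U)=y$ everywhere by (b) and symmetry. Thus $U$ solves \eqref{eq:stat} and takes both signs on $(0,\pi)$.

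It remains to adjust $f$ and $\omega$. If $\tilde f\in\F_\beta$ is bounded, $\|\tilde w\|_1<1$, and $\tilde U$ is the corresponding solution of \eqref{eq:stat}, then
\[
(1-\|w\|_1)\|U-\tilde U\|_\infty\le\|f-\tilde f\|_\infty+\|w-\tilde w\|_1\|\tilde f\|_\infty .
\]
Splitting therefore survives small perturbations. For small $\eta>0$, add $\max\{-\eta,\min\{\tau,\eta\}\}$ to $f(\tau)$, and convolve with an even mollifier supported in $(-\eta/2,\eta/2)$. This gives a smooth $\tilde f\in\F_\beta$ with $\tilde f'(0)=1$, uniformly close to $f$.

Next, replace $\omega$ by $\omega-\eta G$, where $G$ is a centred radial Gaussian probability density. Fix $\zeta\ne0$ with $\hat\omega(\zeta)>\hat\omega(0)-\eta/2$, and take $G$ so wide that $\hat G(\zeta)<1/2$. The new Fourier transform is larger at $\zeta$ than at $0$, where it is positive. We have obtained a Turing kernel, and a factor close to $1$ restores the $L^1$ norm.

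Finally, with $C=\|\tilde f\|_\infty$, replace $(\tilde f,\tilde U,A)$ by $(\tilde f(C\,\cdot)/C,\tilde U/C,A/C)$, and take $\mu=\alpha=C/A$.
\end{proof}

\begin{theorem}\label{thm:nonmono}
Let $0<\beta\le1$.
\begin{enumerate}
\item[(i)] For every $\kappa_0\in(1/(1+\beta),1)$, there are a normalised $f\in\F_\beta$, an even Turing kernel and $\alpha>0$ such that the stripes split at $\mu=\kappa_0\mu_0$.
\item[(ii)] There are a normalised $f\in\F_\beta$, a radial Turing kernel, $\alpha>0$ and $\mu<\mu_0$ such that the stripes split.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we verify the hypotheses of Lemma~\ref{lem:real}.

(i) Since $1-\kappa_0<\beta\kappa_0$, we can choose $M$, and then an integer $N\geq1$, such that
\begin{equation}\label{eq:MN}
\frac1{\beta\kappa_0}<M<\frac1{1-\kappa_0},\qquad1+\kappa_0M-\frac{6M}N>M .
\end{equation}
Note that $M>1$. Let $\mathcal A=\{\pm4^i:2\le i\le N+1\}$. For $h>0$ so small that $L:=4^{N+2}h\le\pi/8$, set
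\[
E=h\bigl(\mathcal A+[-\tfrac12,\tfrac12]\bigr)\subset[-L,L],\qquad w=\frac{\kappa_0}{2Nh}\mathbf 1_E,\qquad s_0=6h,\qquad A=1 .
\]
Let $\omega(x)$ be the product of $w(x_1)$ and a centred Gaussian probability density in $x_2$, so that $\|\omega\|_1=\kappa_0$. Let $\psi$ be the $\pi$-periodic function equal to $(1+\beta)\mathbf 1_E+\mathbf 1_{(-s_0,s_0)}$ on $[-\pi/2,\pi/2]$. Take $z=M(1-\psi)\cos s$. Then
\[
v=(1+\theta_1M)\cos s-M\,w*(\psi\cos),\qquad v(0)=1-\beta M\theta_1 .
\]
As $h\to0$ we have $\theta_1\to\kappa_0$, so $v(0)<0$ for small $h$.

Up to order, a non-zero integer has at most one representation $k+k'$ with $k,k'\in\mathcal A$. Indeed, if $|k|\ge|k'|$ and $k'\ne-k$, then $(k+k')/k\in[3/4,2]$, which determines $k$ from the sum. Also, all these sums are multiples of $16$. It follows that $|E\cap(s-E)|\le2h$ for $s\ge h$. An interval of length $2s_0$ meets at most one component of $E$. Hence, on $[h,\pi/2]$,
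\[
w*(\psi\cos)\le\frac{2\cdot2h+h}{2Nh}\le\frac3N .
\]
The left side vanishes on $(2L,\pi/2]$, and $\cos s\ge1/2$ on $[0,2L]$. By \eqref{eq:MN}, for small $h$,
\[
v(s)\ge(1+\theta_1M-6M/N)\cos s\ge M\cos s\qquad(h\le s\le\pi/2).
\]
On $[s_0,\pi/2]$, $z(s)$ equals $M\cos s$ or $-\beta M\cos s$, so (a) holds. Since $|v|\le1+M\le2M$, we have $|U|\le2Mh$ on $[0,h]$. On $[h,s_0]$ the function $U$ is increasing, and it gains at least $5Mh\cos s_0\ge4Mh$. This proves (b).

(ii) For small $h>0$, let $\omega$ be $1-h^2$ times the uniform probability density on the disc $|x|\le h$. Then $w=(1-h^2)\nu_h$, where $\nu_h(s)=h^{-1}\nu(s/h)$ and $\nu(\tau)=\frac2\pi\sqrt{(1-\tau^2)_+}$.

Let $Z_0(\tau)=(|\tau|-1)_+$. By Jensen's inequality $\nu*Z_0>Z_0$ on $(0,2)$, the inequality being strict because the corner at $1$ lies in $(\tau-1,\tau+1)$. Let $c>0$ be the minimum of $\nu*Z_0-Z_0$ on $[1/8,3/2]$. Put
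\[
\eta=\beta c/4,\qquad J=\{\tfrac14\le|\tau|\le\tfrac12\},\qquad s_0=h/4,\qquad A=3h^2 .
\]
Let $Z(s)=(|\sin s|-\sin h)_+\cos s$. Define $z=Z-\eta h\mathbf 1_{hJ}$ on $[-\pi/2,\pi/2]$, and extend it antiperiodically.

As $h\to0$, uniformly for $\tau$ in bounded sets,
\[
Z(h\tau)/h\to Z_0(\tau),\qquad v(h\tau)/h\to v_0(\tau):=\bigl(\nu*(Z_0-\eta\mathbf 1_J)\bigr)(\tau).
\]
We have $v_0(0)=-\eta\int_J\nu<0$, $v_0\ge-c/4$ everywhere, and $v_0\ge Z_0+3c/4$ on $[1/8,3/2]$. So for small $h$,
\[
v(0)<0,\qquad v\ge-\frac{ch}3\ \text{ on }\Bigl[0,\frac h8\Bigr],\qquad v\ge Z+\frac{2ch}3\ \text{ on }\Bigl[\frac h8,\frac{3h}2\Bigr].
\]
Since $-\beta ch/4\le z\le Z$ on $[0,\pi/2]$, the inequalities in (a) hold on $[s_0,3h/2]$. For $s\in[0,h/8]$ we get $U(s)\ge-ch^2/24$ and $U(s_0)-U(s)\ge ch^2/24$. In particular $U(s_0)\ge ch^2/24$. As $U$ increases on $[h/8,s_0]$, (b) follows.

Finally, let $s\in[3h/2,\pi/2]$. Almost everywhere on $[s-h,s+h]$ we have $z=Z\ge Z_1$, where $Z_1(\tau)=\frac12\sin2\tau-\sin h\cos\tau$. Convolution with $\nu_h$ multiplies the frequency $k$ by a number in $[1-k^2h^2/2,1]$. Hence $(\nu_h*Z_1)(s)\ge Z_1(s)-2h^2\cos s$. Since $0\le Z_1(s)\le\cos s$,
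\[
v(s)\ge3h^2\cos s+(1-h^2)\bigl(Z_1(s)-2h^2\cos s\bigr)\ge Z_1(s)=z(s)\ge0 .
\]
This completes the verification of (a).
\end{proof}

\section{Conclusions}

With an even kernel and an odd non-decreasing response of slope at most one, equation \eqref{eq:nf} adds no contour to a pure funnel, tunnel or spiral for any $\mu<\mu_0$. This holds both at equilibrium and during the transient from rest. The conclusion of \cite{TPC}, that these stimuli must be perturbed to produce an illusory contour, is thus valid throughout the contraction regime. For $0<\beta\le1$, and within that regime, the zeroes are preserved for all even kernels, all $\alpha$ and all $f\in\F_\beta$ exactly when $\mu/\mu_0\le1/(1+\beta)$.

The additional contours in Theorems~\ref{thm:sigmoid} and~\ref{thm:nonmono} are parallel to those of the stimulus. They differ in this respect from the orthogonal contours of the MacKay effect, and they require no breaking of symmetry.

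Our thresholds are optimal over classes of kernels, and a particular kernel may do better, as the remarks following Theorem~\ref{thm:main} and Corollary~\ref{cor} show. We have not determined the best constant for radial kernels when $\beta>0$, nor the exact threshold for $\tanh$ with a fixed difference of Gaussians.

\begin{thebibliography}{99}

\bibitem{EC} G.~B. Ermentrout and J.~D. Cowan, ``A mathematical theory of visual hallucination patterns,'' \emph{Biol. Cybern.}, vol.~34, pp.~137--150, 1979.

\bibitem{BCGTW} P.~C. Bressloff, J.~D. Cowan, M.~Golubitsky, P.~J. Thomas, and M.~C. Wiener, ``Geometric visual hallucinations, Euclidean symmetry and the functional architecture of striate cortex,'' \emph{Philos. Trans. R. Soc. Lond. B}, vol.~356, pp.~299--330, 2001.

\bibitem{MK} D.~M. MacKay, ``Moving visual images produced by regular stationary patterns,'' \emph{Nature}, vol.~180, pp.~849--850, 1957.

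\bibitem{N} R.~Nicks, A.~Cocks, D.~Avitabile, A.~Johnston, and S.~Coombes, ``Understanding sensory induced hallucinations: From neural fields to amplitude equations,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~20, pp.~1683--1714, 2021.

\bibitem{TPC} C.~Tamekue, D.~Prandi, and Y.~Chitour, ``Reproducing sensory induced hallucinations via neural fields,'' in \emph{IEEE International Conference on Image Processing (ICIP)}, 2022, pp.~3326--3330. arXiv:2207.03901.

\bibitem{A} S.~Amari, ``Dynamics of pattern formation in lateral-inhibition type neural fields,'' \emph{Biol. Cybern.}, vol.~27, pp.~77--87, 1977.

\bibitem{TPC2} C.~Tamekue, D.~Prandi, and Y.~Chitour, ``Cortical origins of MacKay-type visual illusions: A case for the non-linearity,'' arXiv:2212.04827.

\bibitem{TPC3} C.~Tamekue, D.~Prandi, and Y.~Chitour, ``A mathematical model of the visual MacKay effect,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~23, 2024. arXiv:2311.07338.

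\bibitem{TPC4} C.~Tamekue, D.~Prandi, and Y.~Chitour, ``Reproducibility via neural fields of visual illusions induced by localized stimuli,'' \emph{Discrete Contin. Dyn. Syst. Ser. B}, vol.~30, 2025. arXiv:2401.09108.

\bibitem{S} E.~L. Schwartz, ``Spatial mapping in the primate sensory projection: Analytic structure and relevance to perception,'' \emph{Biol. Cybern.}, vol.~25, pp.~181--194, 1977.

\bibitem{Z} G.~Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans. Automat. Control}, vol.~11, pp.~228--238, 1966.

\bibitem{Sz} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
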